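# Sharp bounds on the number of exceptional iterates of a split hierarchical algorithm with a strictly nonexpansive operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the method of Ansari, Nimana and Petrot for the split hierarchical variational inequality problem when the first fixed point operator is strictly, rather than strongly, nonexpansive and no compactness is assumed. For every sequence of step sizes in $(0,1)$ that tends to zero and is not summable, we construct a uniquely solvable problem in $\ell^2$ whose iterates do not converge weakly. We then determine how often the iterates can go astray. Under the summability, boundedness and sign conditions of the original analysis, only $o(n^{1/2})$ of the first $n$ iterates lie outside a given weak neighborhood of the feasible set. The bound becomes $o(n^{1/3})$, for neighborhoods of a single feasible point, if the steps are nonincreasing and not summable, the second fixed point operator is firmly nonexpansive, and the second cost operator is inverse strongly monotone and vanishes at the image of a feasible point. Examples with suitably chosen steps show that neither bound can be improved by any factor tending to zero.

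**MSC:** 47H09; 47J25; 49J40; 65K10

**Keywords:** split hierarchical variational inequality problem; strictly nonexpansive operators; weak convergence; hybrid steepest descent method; lower bounds

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set that a given matrix maps into another. In 2009, Censor and Segal [2] replaced the two sets by fixed point sets. For real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and operators $T$ on $H_1$ and $S$ on $H_2$, the task is to find a point of
$$F:=\{x\in \operatorname{Fix}(T): Ax\in \operatorname{Fix}(S)\}.$$
Censor, Gibali and Reich [3] and Moudafi [4] coupled two variational inequalities, or two monotone inclusions, in the same way. Their methods use projections or resolvents, inverse strongly monotone operators, and a constant step size.

In 2014, Ansari, Nimana and Petrot [5] combined these models. Given monotone operators $f$ on $H_1$ and $h$ on $H_2$, their *split hierarchical variational inequality problem*, in Minty form, is to find $x^*\in F$ with
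$$\langle f(x),x-x^*\rangle\ge0\quad (x\in \operatorname{Fix}(T)),\qquad \langle h(y),y-Ax^*\rangle\ge0\quad(y\in \operatorname{Fix}(S)).\tag{1.1}$$
They proposed the iteration
$$y_k=x_k-\gamma A^*\bigl(I-S(I-\beta_kh)\bigr)Ax_k,\qquad x_{k+1}=T(I-\alpha_kf)y_k,\tag{1.2}$$
where $\gamma\in(0,2/\|A\|^2)$, $T$ is strongly nonexpansive, and $S$ is a strongly nonexpansive cutter. A continuation appears in [6]. The hypotheses of [5, Theorem 3.3(i)-(iii)] include the following.

**(H1)** $\alpha_k,\beta_k\in(0,1)$, $\sum_k\alpha_k<\infty$, $\beta_k\to0$, and $\{f(y_k)\}$ is bounded.

**(H2)** $\{h(Ax_k)\}$ is bounded, and some $z\in F$ satisfies $\langle h(Ax_k),S(I-\beta_kh)Ax_k-Az\rangle\ge0$ for all large $k$.

Their conclusion implies that every weak cluster point of $\{x_k\}$ lies in $F$. For a weakly open set $W$, define the *exceptional indices* and their counting function by
$$E_W:=\{k:x_k\notin W\},\qquad N_W(n):=|E_W\cap[1,n]|.$$
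In these terms, $E_W$ is finite whenever $W\supset F$. The last part of that theorem also assumes $\|x_{k+1}-x_k\|=o(\alpha_k)$. We do not impose this condition, since with (H1) it already makes $\{x_k\}$ a Cauchy sequence.

It is observed in [5, Remark 3.5] that strictly nonexpansive operators can be used when compactness is available. Compactness is the usual hypothesis for this class, as in Edelstein's theorem [7] and the finite-dimensional theory of paracontractions [8]; see also [9]. For linear operators it is unnecessary, by the weak convergence theorem of Amemiya and Ando [10]. For nonlinear nonexpansive operators, Bruck [11] gave conditions under which the weak cluster set of an orbit is invariant, and characterized weak convergence by weak asymptotic regularity. The well-known infinite-dimensional counterexamples for related methods, such as [12-14], separate weak from strong convergence.

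This paper determines what is left of the conclusion of [5] when $T$ is strictly nonexpansive and compactness is dropped. We assume (H1) throughout.

(a) Weak convergence can fail for **every** nonsummable $\{\beta_k\}$. This happens even if (1.1) has a unique solution, (H2) holds, $A=S=I$, $f=0$, and $h$ is an orthogonal projection.

(b) If $S$ is a nonexpansive cutter and (H2) holds, then $N_W(n)=o(n^{1/2})$ for every weakly open $W\supset F$.

(c) Suppose that $S$ is firmly nonexpansive, $h$ is inverse strongly monotone with $h(Az)=0$ for some $z\in F$, and $\{\beta_k\}$ is nonincreasing and nonsummable. Then there is $\bar x\in F$ such that $N_W(n)=o(n^{1/3})$ for every weakly open $W\ni\bar x$.

(d) Over their respective classes of data and step sizes, neither (b) nor (c) can be improved by any factor tending to zero.

The upper bounds concern feasibility. We do not claim that the first inequality in (1.1) is solved when $f\neq0$.

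Three older ideas enter the proofs. Passing to limit trajectories is the method of the invariance principle [11, 15]. Lemma 2.4 uses the Hilbert matrix as Kwapień and Pełczyński [16] did for triangular truncation; the underlying property is the stability of Hilbert space in the sense of Krivine and Maurey [17]. Our examples turn a vector with little loss of length by many small projection steps, a device familiar from [12, 18].

Section 2 fixes the terminology and proves a counting lemma. Section 3 has two subsections, one for the upper bounds and one for the examples. Section 4 applies the results to related problems.

## 2 Preliminaries

Let $H$ be a real Hilbert space, and let $B_R$ be its closed ball of radius $R$ about $0$. An operator $T:H\to H$ is

- *strictly nonexpansive* if, for all $x,y$, either $\|Tx-Ty\|<\|x-y\|$ or $Tx-Ty=x-y$;
- *strongly nonexpansive* [19] if it is nonexpansive and $(u_k-v_k)-(Tu_k-Tv_k)\to0$ whenever $\{u_k-v_k\}$ is bounded and $\|u_k-v_k\|-\|Tu_k-Tv_k\|\to0$;
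- *$\mu$-inverse strongly monotone*, with $\mu>0$, if $\langle Tx-Ty,x-y\rangle\ge\mu\|Tx-Ty\|^2$ for all $x,y$, and *firmly nonexpansive* if this holds with $\mu=1$;
- a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in H$ and $z\in\operatorname{Fix}(T)$.

If $T$ is firmly nonexpansive, so is $I-T$. The fixed point set of a nonexpansive operator is closed and convex, and hence weakly closed.

**Lemma 2.1** [20] *If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

**Lemma 2.2** [21] *If $a_k,b_k\ge0$, $a_{k+1}\le a_k+b_k$ and $\sum_k b_k<\infty$, then $\{a_k\}$ converges.*

We also need a classical form of Hilbert's inequality.

**Lemma 2.3** *If $u_1,\dots,u_J$ and $v_1,\dots,v_J$ are vectors of norm at most $C$ in a Hilbert space, then*
$$\Bigl|\sum_{j,l=1}^J\frac{\langle u_j,v_l\rangle}{j-l-1/2}\Bigr|\le\pi C^2J.$$

*Proof* The numbers $1/(n-1/2)$ are the Fourier coefficients of $\pi \mathrm{i}e^{\mathrm{i}t/2}$ on $(0,2\pi)$. Convolution with them therefore has norm $\pi$ on $\ell^2(\mathbb Z)$. Apply this in each coordinate of an orthonormal basis and use the Cauchy-Schwarz inequality. □

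Let $\mathcal I$ be an *ideal* of subsets of a set, that is, a nonempty family closed under subsets and finite unions. If $E\notin\mathcal I$, the sets $E\setminus E'$ with $E'\in\mathcal I$ generate a proper filter. Thus some ultrafilter contains $E$ and no member of $\mathcal I$. Every bounded family in $H$ has a weak limit along an ultrafilter.

Put
$$\Phi(x,w):=2\langle x,w\rangle-\|x\|^2=\|w\|^2-\|x-w\|^2.$$
We call $\{w_i\}_{i\in\mathbb Z}\subset H$ *dominated* if there is an even function $g:\mathbb Z\to\mathbb R$ such that
$$\Bigl\|\sum_ic_iw_i\Bigr\|^2\le\sum_{i,j}c_ic_j\,g(i-j)\tag{2.1}$$
for every finitely supported real sequence $c$.

**Lemma 2.4** *Let $\{w_i\}$ be dominated and let $R,\delta>0$. There is $J_0$ with the following property. If $\{x_k\}_{k\ge k_0}\subset B_R$ satisfies*
$$\Phi(x_{k'},w_{k'+i})\ge\Phi(x_k,w_{k+i})-\delta/4\qquad(k'\ge k\ge k_0,\ i\in\mathbb Z),\tag{2.2}$$
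*then at most $J_0$ indices $n\ge k_0$ satisfy $\Phi(x_{n+1},w_1)\ge\Phi(x_n,w_0)+\delta$.*

*Proof* The right side of (2.1) is a positive semidefinite form that is invariant under shifts of $c$. Factor out its null space and complete, obtaining a Hilbert space $G$. Let $\zeta_i\in G$ be the class of the $i$th unit sequence, so that $\|\zeta_i\|^2=g(0)$.

By (2.1) and shift invariance, the functional $c\mapsto2\langle x_k,\sum_ic_iw_{k+i}\rangle$ has norm at most $2R$ on $G$. Hence there are $\eta_k\in G$ with $\|\eta_k\|\le2R$ and
$$\Phi(x_k,w_{k+i})=\langle\eta_k,\zeta_i\rangle-\|x_k\|^2.$$

Let $n_1<\dots<n_J$ be indices as in the statement. Set
$$\theta_l:=\Phi(x_{n_l},w_0)+\delta/2,\qquad M_{jl}:=\Phi(x_{n_j},w_{n_j-n_l})-\theta_l.$$
We apply (2.2) with $i=-n_l$. For $j\le l$, the pair $(k,k')=(n_j,n_l)$ gives $M_{jl}\le-\delta/4$. For $j>l$, the pair $(n_l+1,n_j)$ gives $M_{jl}\ge\delta/4$.

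On the other hand, $M_{jl}$ is the inner product in $G\oplus\mathbb R^2$ of
$$(\eta_{n_j},-\|x_{n_j}\|^2,1)\quad\text{and}\quad(\zeta_{-n_l},1,-\theta_l).$$
Since $\|w_0\|^2\le g(0)$, the norms of these vectors are bounded by a constant $C$ depending only on $R$, $\delta$ and $g(0)$. Lemma 2.3 yields
$$\pi C^2J\ge\frac\delta4\sum_{j,l=1}^J\frac1{|j-l-1/2|}\ge\frac\delta4\sum_{l=1}^J\sum_{j=1}^l\frac1{l-j+1}\ge\frac\delta4\log(J!).$$
As $\log(J!)/J\to\infty$, this bounds $J$. □

**Lemma 2.5** *Let $T$ be strictly nonexpansive with $T0=0$. Let $\mathcal U$ be an ultrafilter on a set $\Lambda$, and let $x_{\lambda,i}\in B_R$ for $\lambda\in\Lambda$, $i\in\mathbb Z$. Suppose that, for some function $g$ and all $i,j$,*
$$\lim_{\mathcal U}\|x_{\lambda,i+1}-Tx_{\lambda,i}\|=0,\qquad\lim_{\mathcal U}\langle x_{\lambda,i},x_{\lambda,j}\rangle=g(i-j).$$
*Let $w_i$ be the weak limit of $x_{\lambda,i}$ along $\mathcal U$. Then $\{w_i\}$ is dominated and*
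$$\Phi(Tx,w_{i+1})\ge\Phi(x,w_i)\qquad(x\in H,\ i\in\mathbb Z).\tag{2.3}$$
*If $w_0\notin\operatorname{Fix}(T)$, then there is $\delta>0$ such that*
$$\{\lambda:\Phi(x_{\lambda,1},w_1)\ge\Phi(x_{\lambda,0},w_0)+\delta\}\in\mathcal U.\tag{2.4}$$

*Proof* Weak lower semicontinuity of the norm gives (2.1). Nonexpansiveness gives
$$\lim_{\mathcal U}\|Tx-x_{\lambda,i+1}\|^2\le\lim_{\mathcal U}\|x-x_{\lambda,i}\|^2.$$
Expanding both sides and cancelling $g(0)$, we obtain (2.3). For $x=w_0$ and $i=0$, it reads
$$\delta:=\|w_1\|^2-\|w_0\|^2\ge\|Tw_0-w_1\|^2.$$
If $\delta=0$, then $\|Tw_0\|=\|w_1\|=\|w_0\|$, and strict nonexpansiveness forces $Tw_0=w_0$. So $\delta>0$ when $w_0\notin\operatorname{Fix}(T)$. Finally, $\Phi(x_{\lambda,1},w_1)-\Phi(x_{\lambda,0},w_0)$ tends to $2\delta$ along $\mathcal U$, which gives (2.4). □

In the next lemma, it is essential that the bound does not depend on the starting point.

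**Lemma 2.6** *Let $T$ be strictly nonexpansive with $T0=0$, let $R>0$, and let $K$ be a weakly closed set disjoint from $\operatorname{Fix}(T)$. Then*
$$\sup_{u\in B_R}|\{k\ge0:T^ku\in K\}|<\infty.$$

*Proof* Otherwise, for each $m\ge1$ there is $u_m\in B_R$ whose orbit visits $K$ at least $m$ times. Let $\Lambda$ be the set of pairs $(m,k)$ with $m\ge1$, $k\ge0$. Call $E\subset\Lambda$ *thin* if $\sup_m|\{k:(m,k)\in E\}|<\infty$. The thin sets form an ideal, and $\{(m,k):T^ku_m\in K\}$ is not thin. Choose an ultrafilter $\mathcal U$ that contains this set and no thin set.

Put $x_{(m,k),i}:=T^{k+i}u_m$ if $k+i\ge0$, and $x_{(m,k),i}:=0$ otherwise. Fix $i,j$, and discard the thin set where $k<|i|+|j|$. On the remaining set, $x_{\lambda,i+1}=Tx_{\lambda,i}$. Moreover,
$$\|x_{(m,k),i}\|^2\quad\text{and}\quad\|x_{(m,k),i}-x_{(m,k),j}\|^2$$
are nonincreasing in $k$ and lie in $[0,4R^2]$. For every $\varepsilon>0$, they can therefore drop by more than $\varepsilon$ only on a thin set. Consequently, $\lim_{\mathcal U}\langle x_{\lambda,i},x_{\lambda,j}\rangle$ is unchanged when $(i,j)$ is replaced by $(i+1,j+1)$.

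Thus Lemma 2.5 applies. Since $w_0\in K$, we have (2.4) for some $\delta>0$. By (2.3), every orbit $\{T^ku_m\}_k$ satisfies (2.2). Lemma 2.4 now says that the set in (2.4) is thin, a contradiction. □

**Lemma 2.7** (Counting lemma) *Let $T$ be strictly nonexpansive with $\operatorname{Fix}(T)\neq\emptyset$, and let $\{x_k\}$ be any bounded sequence. Let $W$ be a weakly open set containing every weak cluster point of $\{x_k\}$ that lies in $\operatorname{Fix}(T)$. Then there is $C$ such that*
$$|E_W\cap[l,n]|\le C\Bigl(1+\sum_{k=l}^n\|x_{k+1}-Tx_k\|\Bigr)\qquad(1\le l\le n).$$

*Proof* We may assume that $E_W$ is infinite and, after a translation, that $T0=0$. Take $R$ with $\{x_k\}\subset B_R$, and write $d_k:=\|x_{k+1}-Tx_k\|$.

Let $K_m$ be the weak closure of $\{x_k:k\in E_W,\ k\ge m\}$. These sets are weakly compact and decreasing. Their intersection consists of weak cluster points outside $W$, so it misses $\operatorname{Fix}(T)$. Hence some $K_m$ misses $\operatorname{Fix}(T)$.

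The distance to $\operatorname{Fix}(T)$ is weakly lower semicontinuous, so its minimum on $K_m$ exceeds some $\eta>0$. The set $K:=K_m+B_\eta$ is then weakly compact and disjoint from $\operatorname{Fix}(T)$. Let $J\ge1$ be an integer bounding the supremum in Lemma 2.6.

Suppose that $n_0<\dots<n_J$ belong to $E_W\cap[m,\infty)$. Nonexpansiveness gives
$$\|x_{n_j}-T^{n_j-n_0}x_{n_0}\|\le\sum_{k=n_0}^{n_J-1}d_k\qquad(0\le j\le J).$$
This sum must exceed $\eta$, since otherwise the orbit of $x_{n_0}$ would visit $K$ at least $J+1$ times. If $[l,n]$ contains $N\ge1$ elements of $E_W\cap[m,\infty)$, we obtain $\lfloor(N-1)/J\rfloor$ such sums over disjoint ranges. Thus $N\le J+(J/\eta)\sum_{k=l}^nd_k$. The indices below $m$ contribute at most $m$ more. □

## 3 Exceptional iterates of the split hierarchical algorithm

### 3.1 Upper bounds

In this subsection, $T$ is strictly nonexpansive, $\gamma\in(0,2/\|A\|^2)$, the sequence $\{x_k\}$ is generated by (1.2), and (H1) holds. We write
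$$M:=\sup_k\|f(y_k)\|,\qquad h_k:=h(Ax_k),\qquad r_k:=Ax_k-S(Ax_k-\beta_kh_k).$$
Then $y_k=x_k-\gamma A^*r_k$. For nonexpansive $S$, it follows that
$$\|x_{k+1}-Tx_k\|\le\gamma\|A\|\|r_k\|+M\alpha_k,\qquad\|Ax_k-SAx_k\|\le\|r_k\|+\beta_k\|h_k\|.\tag{3.1}$$

**Theorem 3.1** *Let $S$ be a nonexpansive cutter and assume* (H2). *Then $N_W(n)=o(n^{1/2})$ for every weakly open set $W\supset F$.*

*Proof* We first repeat the estimate of [5, Theorem 3.3(i)]. Let $z$ be as in (H2), and put $p_k:=Ax_k-r_k$. For large $k$, the cutter property gives
$$\langle r_k,p_k-Az\rangle\ge\beta_k\langle h_k,p_k-Az\rangle\ge0.$$
Hence $\langle r_k,Ax_k-Az\rangle\ge\|r_k\|^2$, and
$$\|y_k-z\|^2\le\|x_k-z\|^2-\gamma(2-\gamma\|A\|^2)\|r_k\|^2.$$
Also $\|x_{k+1}-z\|\le\|y_k-z\|+M\alpha_k$. By Lemma 2.2, $\|x_k-z\|$ converges. Squaring the last inequality and summing, we get $\sum_k\|r_k\|^2<\infty$.

By (3.1) and Lemma 2.1, every weak cluster point $u$ of $\{x_k\}$ satisfies $Au\in\operatorname{Fix}(S)$. The cluster points in $\operatorname{Fix}(T)$ therefore lie in $F\subset W$. Lemma 2.7 and (3.1) give
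$$N_W(n)=O\Bigl(1+\sum_{k\le n}\|r_k\|\Bigr).$$
For each $l$, the Cauchy-Schwarz inequality shows that
$$\limsup_n n^{-1/2}\sum_{k\le n}\|r_k\|\le\Bigl(\sum_{k\ge l}\|r_k\|^2\Bigr)^{1/2}.$$
Letting $l\to\infty$ completes the proof. □

**Remark 3.2** In Theorem 3.1, the set $E_W$ is finite if $\{x_k\}$ is relatively compact or $T$ is linear. Indeed, the nonnegative function $x\mapsto\|x-z\|^2-\|Tx-z\|^2$ tends to zero along $\{x_k\}$. It is continuous, and it is convex when $T$ is linear. In either case it vanishes at every weak cluster point, and these points are thus fixed by $T$. A counterexample must therefore be both infinite-dimensional and nonlinear.

We next take $S$ and $h$ from the classes used in [3, 4]. Condition (H2) is not needed.

**Theorem 3.3** *Let $S$ be firmly nonexpansive, let $h$ be $\mu$-inverse strongly monotone, and suppose that $Z:=\{z\in F:h(Az)=0\}\ne\emptyset$. Let $\{\beta_k\}$ be nonincreasing with $\sum_k\beta_k=\infty$. Then there is $\bar x\in Z$ such that the following hold for every weakly open set $W\ni\bar x$.*

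(i) $\sum_{k\in E_W}\beta_k<\infty$.

(ii) *There are a constant $C$ and numbers $\rho_l\downarrow0$ such that*
$$|E_W\cap[l,n]|\le C+C\rho_l\Bigl(\sum_{k=l}^n\beta_k\Bigr)^{1/2}\qquad(1\le l\le n).$$

(iii) $N_W(n)=o(n^{1/3})$.

*Proof* Translating $H_1$ by a point $z\in Z$ and $H_2$ by $Az$, we may assume that $0\in Z$. For $\beta\ge0$, put
$$R_\beta:=I-S(I-\beta h),\qquad V_\beta:=I-\gamma A^*R_\beta A.$$
Then $y_k=V_{\beta_k}x_k$ and
$$\|V_\beta x-V_{\beta'}x\|\le\gamma\|A\|\,|\beta-\beta'|\,\|h(Ax)\|.\tag{3.2}$$

Given $x,x'\in H_1$, write $u:=Ax-Ax'$, $e:=h(Ax)-h(Ax')$ and $r:=R_\beta Ax-R_\beta Ax'$. Firm nonexpansiveness of $I-S$ gives $\langle r-\beta e,u-\beta e\rangle\ge\|r-\beta e\|^2$. Together with $\langle e,u\rangle\ge\mu\|e\|^2$, this yields
$$\langle r,u\rangle\ge\|r\|^2-\beta\langle e,r\rangle+\mu\beta\|e\|^2\ge\Bigl(1-\frac\beta{2\mu}\Bigr)\|r\|^2+\frac{\mu\beta}2\|e\|^2.$$
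Since $\gamma\|A\|^2<2$, there are $c,\beta_*>0$ such that
$$\|V_\beta x-V_\beta x'\|^2\le\|x-x'\|^2-c\bigl(\|r\|^2+\beta\|e\|^2\bigr)\qquad(0\le\beta\le\beta_*).\tag{3.3}$$

Take $x=x_k$ and $x'\in Z$. As in the preceding proof, $\|x_k-z\|$ converges for every $z\in Z$, and
$$\sum_k\bigl(\|r_k\|^2+\beta_k\|h_k\|^2\bigr)<\infty.\tag{3.4}$$
The sequence $\{h_k\}$ is bounded because $h$ is Lipschitz. Hence both left sides in (3.1) tend to zero.

For fixed $p\ge1$ and large $k$, (3.2) and (3.3) give
$$\|x_{k+1}-x_{k+p+1}\|\le\|x_k-x_{k+p}\|+\gamma\|A\|(\beta_k-\beta_{k+p})\|h_{k+p}\|+M(\alpha_k+\alpha_{k+p}).$$
The error terms are summable, since $\{\beta_k\}$ is nonincreasing. So $\|x_k-x_{k+p}\|$ converges. Therefore $\lim_k\langle x_{k+i},x_{k+j}\rangle$ exists and depends only on $i-j$.

(i) Let $\mathcal I$ be the ideal of sets $E\subset\mathbb N$ with $\sum_{k\in E}\beta_k<\infty$. Let $\mathcal U$ be any ultrafilter on $\mathbb N$ containing no member of $\mathcal I$; one exists because $\mathbb N\notin\mathcal I$. Put $x_k:=0$ for $k\le0$. Lemma 2.5 applies to $x_{k,i}:=x_{k+i}$ and produces a dominated sequence $\{w_i\}$.

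For fixed $i$, the differences $|\beta_k-\beta_{k+i}|$ are summable. So (3.4) gives $\sum_k\beta_k\|h_{k+i}\|^2<\infty$, and hence $\lim_{\mathcal U}\|h_{k+i}\|=0$. Passing to the limit along $\mathcal U$ in
$$\mu\|h_{k+i}-h(Aw_i)\|^2\le\langle h_{k+i}-h(Aw_i),Ax_{k+i}-Aw_i\rangle,$$
we obtain $h(Aw_i)=0$. The same argument for $I-S$ gives $Aw_i\in\operatorname{Fix}(S)$.

Thus every $V_\beta$ fixes every $w_i$. By (3.3), $\Phi(y_k,w_i)\ge\Phi(x_k,w_i)$ whenever $\beta_k\le\beta_*$. Using (2.3) and boundedness, we get, for these $k$,
$$\Phi(x_{k+1},w_{i+1})\ge\Phi(y_k-\alpha_kf(y_k),w_i)\ge\Phi(x_k,w_i)-C'\alpha_k,$$
with $C'$ independent of $i$ and $k$. For each $\delta>0$, condition (2.2) therefore holds from some $k_0$ on. By Lemma 2.4, the set in (2.4) is finite, so it is not in $\mathcal U$. Lemma 2.5 shows that $w_0\in\operatorname{Fix}(T)$, and hence $w_0\in Z$.

If two such ultrafilters give limits $z,z'\in Z$, then $\langle x_k,z-z'\rangle$ converges, because $\|x_k-z\|$ and $\|x_k-z'\|$ do. This forces $z=z'$. Call the common limit $\bar x$. If $W\ni\bar x$ is weakly open, no such ultrafilter contains $E_W$. Hence $E_W\in\mathcal I$.

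(ii) After another translation, we may assume $\bar x=0$. By (3.3), $V_0$ is strictly nonexpansive, and therefore so is $U:=TV_0$. If $Ux=x$, then $\|V_0x\|=\|x\|$. In that case (3.3) gives $R_0Ax=0$, so $V_0x=x$ and $Tx=x$. It follows that $\operatorname{Fix}(U)=F$.

By (3.2), $d_k:=\|x_{k+1}-Ux_k\|\le\gamma\|A\|\beta_k\|h_k\|+M\alpha_k$. By (3.4) and the Cauchy-Schwarz inequality, there are $\rho_l\downarrow0$ with
$$\sum_{k=l}^nd_k\le\rho_l\Bigl(1+\Bigl(\sum_{k=l}^n\beta_k\Bigr)^{1/2}\Bigr).\tag{3.5}$$

We claim that $0$ is the only weak cluster point in $F$. Let $x_{k_j}\rightharpoonup u\in F$, and choose $l_j$ with $1\le\sum_{k=k_j}^{l_j}\beta_k\le2$. For $k\in[k_j,l_j]$, (3.5) gives
$$\|x_k-u\|\le\|x_{k_j}-u\|+3\rho_{k_j}.$$
Since $\|x_k\|$ converges, it follows that $\langle x_k,u\rangle\ge\|u\|^2-o(1)$ as $j\to\infty$, uniformly on these intervals. If $u\ne0$, this contradicts (i) for the neighborhood $\{x:\langle x,u\rangle<\|u\|^2/2\}$. This proves the claim.

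Lemma 2.7 now applies to $U$ and $W$, and (3.5) gives (ii).

(iii) Fix $l$. At most $n^{1/3}\sum_{k\in E_W,\,k\ge l}\beta_k$ indices in $E_W\cap[l,n]$ have $\beta_k\ge n^{-1/3}$. The indices in $[l,n]$ with $\beta_k<n^{-1/3}$ form an interval on which the steps sum to at most $n^{2/3}$. By (ii), at most $C+C\rho_ln^{1/3}$ of them are exceptional. Thus
$$\limsup_n\frac{N_W(n)}{n^{1/3}}\le\sum_{k\in E_W,\,k\ge l}\beta_k+C\rho_l.$$
The right side tends to zero as $l\to\infty$. □

### 3.2 Lower bounds

All our examples have
$$H_1=H_2=H,\qquad A=S=I,\qquad f=0,\qquad h=P,\qquad\gamma=1,$$
where $P$ is a linear orthogonal projection and $\operatorname{Fix}(T)=\{0\}$. Problem (1.1) then has the unique solution $0$, and (1.2) becomes
$$x_{k+1}=T(x_k-\beta_kPx_k).\tag{3.6}$$
The sequence $\{\alpha_k\}$ plays no role. Condition (H2) holds, because $\|x_k\|$ is nonincreasing and
$$\langle Px_k,x_k-\beta_kPx_k\rangle=(1-\beta_k)\|Px_k\|^2\ge0.$$
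The operators also satisfy the assumptions of Theorem 3.3, with $Z=F=\{0\}$.

**Theorem 3.4** *There are a separable Hilbert space $H$, a unit vector $v\in H$, and an operator $T:H\to H$ with*
$$T0=0,\qquad\|Tx-Tx'\|<\|x-x'\|\quad(x\ne x'),$$
*such that the following statements hold for* (3.6) *and $W:=\{x:\langle x,v\rangle<1/2\}$.*

(i) *For every $\{\beta_k\}\subset(0,1)$ with $\beta_k\to0$ and $\sum_k\beta_k=\infty$, there are an orthogonal projection $P$ and a unit vector $x_1$ such that $E_W$ is infinite and $\{x_k\}$ has no weak limit.*

(ii) *For every positive sequence $\varepsilon_n\to0$, one can choose $\{\beta_k\}$, $P$ and $x_1$ as in* (i) *so that $N_W(n)\ge\varepsilon_nn^{1/2}$ for infinitely many $n$.*

(iii) *For every positive sequence $\varepsilon_n\to0$, one can choose $\{\beta_k\}$, $P$ and $x_1$ as in* (i), *with $\{\beta_k\}$ nonincreasing, so that $N_W(n)\ge\varepsilon_nn^{1/3}$ for infinitely many $n$.*

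The operator $T$ will be a nonlinear shift. It carries certain unit vectors past a position where they have a large component along $v$. The steps $I-\beta_kP$ then slowly move such a vector back upstream, so that it passes that position again.

**The operator $T$.** Let $H:=\ell^2(\mathbb Z;\mathbb R\oplus\ell^2)$. We call the indices $i\in\mathbb Z$ *positions*. Let $\{e_m\}_{m\ge1}$ be the standard basis of $\ell^2$, and define the diagonal operator $D$ by $De_m:=(1-1/m)e_m$. Put
$$a_i:=0\ \ (i<0),\qquad a_i:=1-2^{-i-2}\ \ (i\ge0),\qquad b_i:=(1-a_i^2)^{1/2}.$$
For $i\le-2$, let $(p_i,q_i,\kappa_i):=(0,0,1)$. For $i\ge-1$, let
$$p_i:=\frac{a_i}{a_{i+1}},\qquad q_i:=\frac{a_{i+1}^2-a_i^2}{a_{i+1}b_i},\qquad\kappa_i:=\frac{b_{i+1}}{b_i}.$$
The matrix $M_i:=\begin{pmatrix}p_i&q_i\\0&\kappa_i\end{pmatrix}$ has nonnegative entries. It maps the unit vector $(a_i,b_i)$ to $(a_{i+1},b_{i+1})$, and its transpose maps $(a_{i+1},b_{i+1})$ back to $(a_i,b_i)$. Its singular values are therefore $1$ and $p_i\kappa_i<1$, so $\|M_i\|=1$.

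Define $T_i$ on $\mathbb R\oplus\ell^2$ and $T$ on $H$ by
$$T_i(t,\zeta):=\bigl(p_it+q_i\|D\zeta\|,\ \kappa_iD\zeta\bigr),\qquad(Tx)(i+1):=T_i(x(i)).$$
Then $T_i0=0$ and
$$\|T_i(t,\zeta)-T_i(t',\zeta')\|\le\bigl\|M_i\bigl(|t-t'|,\|D(\zeta-\zeta')\|\bigr)\bigr\|.$$
If $\zeta\ne\zeta'$, then $\|D(\zeta-\zeta')\|<\|\zeta-\zeta'\|$. If $\zeta=\zeta'$, the right side equals $p_i|t-t'|$, and $p_i<1$. So each $T_i$, and hence $T$, strictly decreases every nonzero distance. In particular, $\operatorname{Fix}(T)=\{0\}$.

Let $v$ be the vector with entry $(1,0)$ at position $0$ and zeros elsewhere. Let $\xi_i^m$ be the unit vector with entry $(a_i,b_ie_m)$ at position $i$ and zeros elsewhere. Then $\langle\xi_0^m,v\rangle=3/4$. Moreover,
$$(a_{i+1},b_{i+1}e_m)-T_i(a_i,b_ie_m)=\frac{b_i}m(q_i,\kappa_ie_m),$$
and this vector has norm at most $1/m$. Each $T_i$ is positively homogeneous. Hence, for $i\ne j$, $m\le m'$ and $\varphi\in[0,\pi/2]$,
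$$\bigl\|T(\cos\varphi\,\xi_i^m+\sin\varphi\,\xi_j^{m'})-(\cos\varphi\,\xi_{i+1}^m+\sin\varphi\,\xi_{j+1}^{m'})\bigr\|\le\frac1m.\tag{3.7}$$

**Schedules.** A *schedule* consists of steps $\beta_k\in[0,1]$ and integers
$$0=L_0<L_1<\cdots,\qquad\Pi_0=0,\quad\Pi_s\ge\Pi_{s-1}+L_s,\qquad K_s\ge1\quad(s\ge1),$$
where $K_s=1$ for odd $s$. Put $t_1:=1$ and $t_{s+1}:=t_s+K_s\Pi_s$. The time interval $[t_s,t_{s+1})$ is *stage $s$*. It consists of $K_s$ *passes* of length $\Pi_s$, and we require that all passes of a stage use the same sequence of steps. Define
$$I_s:=[L_{s-1},L_s)\cap\mathbb Z,\qquad\sigma_s:=\sum_{i\in I_s}\beta_{t_s+i},\qquad\bar\beta_s:=\max_{0\le i<\Pi_s,\ i\notin I_s}\beta_{t_s+i},$$
where an empty maximum is zero. Finally, let $\tau_s:=2^{-s-6}$.

**Lemma 3.5** *Suppose that a schedule satisfies*
$$K_sL_{s-1}\bar\beta_s\le\tau_s\quad\text{and}\quad\sigma_s\ge K_s/\tau_s\qquad(s\ge1).\tag{3.8}$$
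*Then there are an orthogonal projection $P$ and a unit vector $x_1$ such that the sequence* (3.6) *satisfies $\langle x_k,v\rangle>1/2$ at the start of every pass.*

*Proof* Choose nondecreasing integers $m_s\ge K_s\Pi_s/\tau_s$ with $m_{s+1}=m_s$ for even $s$. We construct a model sequence $\{u_k\}$ and show that the iterates stay close to it.

*The model sequence.* Fix a stage $s$ and put $\omega:=\pi/(2\sigma_s)$. For $0\le i\le\Pi_s$, define
$$\varphi_i:=\omega\sum_{j\in I_s,\ j<i}\beta_{t_s+j},\qquad X_i(\varphi):=\cos\varphi\,\xi_i^{m_s}+\sin\varphi\,\xi_{i-\Pi_s}^{m_{s+1}}.$$
Thus $\varphi_i=0$ for $i\le L_{s-1}$ and $\varphi_i=\pi/2$ for $i\ge L_s$. In a pass starting at time $t$, set
$$u_{t+i}:=X_i(\varphi_i)\quad(0\le i\le\Pi_s),\qquad\tilde u_{t+i}:=X_i(\varphi_{i+1})\quad(0\le i<\Pi_s).$$
The pass begins at $\xi_0^{m_s}$ and ends at $\xi_0^{m_{s+1}}$. The definitions agree where passes meet, because $m_{s+1}=m_s$ whenever $K_s>1$. By (3.7), throughout stage $s$,
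$$\|T\tilde u_k-u_{k+1}\|\le1/m_s.\tag{3.9}$$

*The projection.* The vectors $X_i(\varphi_i)$ and $X_i'(\varphi_i)$, where the prime denotes the derivative in $\varphi$, are orthonormal. For $i\in I_s$, put
$$\nu_{s,i}:=\sin\omega\,X_i(\varphi_i)-\cos\omega\,X_i'(\varphi_i).$$
This unit vector is supported on the positions $i$ and $i-\Pi_s$. The sets $I_s$ partition the nonnegative integers, and $I_s-\Pi_s\subset[-\Pi_s,-\Pi_{s-1})$. So the vectors $\nu_{s,i}$, over all stages, have pairwise disjoint supports. Let $P$ be the orthogonal projection onto their closed linear span.

*Steps with $i\in I_s$.* Write $k=t+i$, $\beta=\beta_k$, $X=X_i(\varphi_i)$ and $X'=X_i'(\varphi_i)$. Then $Pu_k=\sin\omega\,\nu_{s,i}$, so
$$(I-\beta P)u_k=X-\beta\sin^2\omega\,X+\beta\sin\omega\cos\omega\,X'.$$
Both $\sin^2\omega$ and $|\omega-\sin\omega\cos\omega|$ are at most $\omega^2$. This vector is therefore within $2\beta\omega^2$ of $X+\beta\omega X'$. By Taylor's formula, $\tilde u_k=X_i(\varphi_i+\beta\omega)$ is within $\beta^2\omega^2/2$ of the same point. Hence
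$$\|(I-\beta_kP)u_k-\tilde u_k\|\le\tfrac52\beta_k\omega^2.$$
Over one pass, these errors sum to at most $\frac52\sigma_s\omega^2\le7/\sigma_s$.

*Steps with $i\notin I_s$.* Here $\tilde u_k=u_k$, and this vector occupies a single position. During these steps, that position runs once through $[0,L_{s-1})$ and $[L_s-\Pi_s,0)$. These ranges avoid the supports of all $\nu_{s',j}$ with $s'\ge s$. The supports with $s'<s$ contain $2L_{s-1}$ positions in all. So $Pu_k=0$ except at no more than $2L_{s-1}$ of these steps. Their errors $\|(I-\beta_kP)u_k-\tilde u_k\|$ sum to at most $2L_{s-1}\bar\beta_s$ per pass.

*Conclusion.* Take $x_1:=u_1$. The operators $T$ and $I-\beta_kP$ are nonexpansive, so
$$\|x_{k+1}-u_{k+1}\|\le\|x_k-u_k\|+\|(I-\beta_kP)u_k-\tilde u_k\|+\|T\tilde u_k-u_{k+1}\|.$$
By (3.8) and (3.9),
$$\sup_k\|x_k-u_k\|\le\sum_sK_s\Bigl(\frac7{\sigma_s}+2L_{s-1}\bar\beta_s+\frac{\Pi_s}{m_s}\Bigr)\le10\sum_s\tau_s<\frac14.$$
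Since $\langle u_k,v\rangle=3/4$ at the start of every pass, the lemma follows. □

*Proof of Theorem 3.4* In each case we build a schedule satisfying (3.8), one stage at a time, and apply Lemma 3.5.

(i) Take $K_s=1$ for all $s$. Once $t_s$ is known, use $\sum_k\beta_k=\infty$ to choose $L_s$ with $\sigma_s\ge1/\tau_s$. Then use $\beta_k\to0$ to choose $\Pi_s\ge\Pi_{s-1}+L_s$ so large that
$$L_s\sup_{k\ge t_s+\Pi_s}\beta_k\le\tau_{s+1}.$$
This secures the first inequality of (3.8) at stage $s+1$. At stage $1$ it holds because $L_0=0$.

By Lemma 3.5, $E_W$ is infinite, so $\{x_k\}$ does not converge weakly to $0$. By Theorem 3.1, every weak neighborhood of $0$ contains $x_k$ for infinitely many $k$, so no other weak limit is possible.

(ii) Given $K_s$, put
$$L_s:=L_{s-1}+2^sK_s/\tau_s,\qquad\Pi_s:=\Pi_{s-1}+L_s.$$
In each pass, use the step $2^{-s}$ for $i\in I_s$ and the step $\tau_s/(K_s(L_{s-1}+1))$ for the other $i$. Then (3.8) holds, $\beta_k\to0$, and $\sum_k\beta_k=\infty$.

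We have $K_s\le t_{s+1}\le C_sK_s^2$, where $C_s$ depends only on $s$ and the earlier stages. For even $s$, choose $K_s$ so large that $\varepsilon_n\le C_s^{-1/2}$ for all $n\ge K_s$. At $n=t_{s+1}$, we obtain
$$N_W(n)\ge K_s\ge(n/C_s)^{1/2}\ge\varepsilon_nn^{1/2}.$$

(iii) Let $\lambda_0:=1$. Given $K_s$, put
$$\lambda_s:=\max\Bigl\{\lambda_{s-1},\frac{K_s(L_{s-1}+1)}{\tau_s}\Bigr\},\qquad L_s:=L_{s-1}+\frac{\lambda_sK_s}{\tau_s},\qquad\Pi_s:=\Pi_{s-1}+L_s.$$
Use the constant step $1/\lambda_s$ throughout stage $s$. Then (3.8) holds, and the steps are nonincreasing, tend to zero, and are not summable.

This time $K_s\le t_{s+1}\le C_sK_s^3$, where $C_s$ again depends only on $s$ and the earlier stages. For even $s$, choose $K_s$ so large that $\varepsilon_n\le C_s^{-1/3}$ for all $n\ge K_s$. Then $N_W(n)\ge K_s\ge\varepsilon_nn^{1/3}$ at $n=t_{s+1}$. □

**Remark 3.6** In Theorem 3.4(ii) and (iii), the steps are part of the example. For a prescribed sequence, the upper bound may be smaller. For instance, Theorem 3.3(i) implies $\beta_nN_W(n)\to0$. Together with Theorem 3.3(ii), this gives $N_W(n)=o(n^{\min\{a,(1-a)/2\}})$ for $\beta_k=(k+1)^{-a}$ with $0<a<1$. For these steps, Theorem 3.4(i) shows that $N_W(n)$ can be unbounded, but we do not determine its largest possible order.

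## 4 Some related problems

The examples use such simple data that they also apply to several special cases and relatives of (1.2).

### 4.1 A split convex minimization problem

Let $f=\nabla\phi$ and $h=\nabla\psi$ with $\phi,\psi$ convex, as in [5, Section 4.1]. If $\nabla\psi$ is Lipschitz, it is inverse strongly monotone by the Baillon-Haddad theorem [22]. The condition $Z\neq\emptyset$ of Theorem 3.3 then says that $Az$ minimizes $\psi$ over $H_2$ for some $z\in F$.

Our examples correspond to $\phi=0$ and $\psi(y)=\frac12\|Py\|^2$. The failure of weak convergence, and the sharpness of both exponents, thus occur already for a convex quadratic objective.

### 4.2 The hybrid steepest descent method

For $A=S=I$, $f=0$ and $\gamma=1$, the scheme (1.2) is
$$x_{k+1}=T(x_k-\beta_kh(x_k)).$$
This is Yamada's hybrid steepest descent method [23], observed after each application of $T$. Let $T$ be strictly nonexpansive, let $h$ be inverse strongly monotone with a zero in $\operatorname{Fix}(T)$, and let the steps in $(0,1)$ decrease to zero with infinite sum. By Theorem 3.3, there is a zero $\bar x\in\operatorname{Fix}(T)$ of $h$ such that each weak neighborhood of $\bar x$ contains all but $o(n^{1/3})$ of the first $n$ iterates. By Theorem 3.4, this bound is optimal over the class, and no such sequence of steps guarantees weak convergence.

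The vanishing of the steps is what causes the failure. If the steps in any of our examples are replaced by a constant $\beta\in(0,1)$, then $T(I-\beta P)$ is strictly nonexpansive with the single fixed point $0$, and Lemma 2.6 gives $x_k\rightharpoonup0$.

### 4.3 Unrestricted products

Amemiya and Ando [10] proved that products of finitely many linear strictly nonexpansive operators on a Hilbert space, taken in any order, converge weakly. The next result shows that this fails for two nonlinear operators, and measures the failure for pairs of the form $T$, $TQ$.

**Corollary 4.1** *Let $T$ be strictly nonexpansive and let $Q$ be firmly nonexpansive, with a common fixed point. Suppose that $x_{k+1}\in\{Tx_k,TQx_k\}$ for every $k$. Then $N_W(n)=o(n^{1/2})$ for every weakly open $W\supset\operatorname{Fix}(T)$.*

*For $T$ and $W$ as in Theorem 3.4 and every positive sequence $\varepsilon_n\to0$, there are an orthogonal projection $Q$ and such a sequence $\{x_k\}$ that has no weak limit and satisfies $N_W(n)\ge\varepsilon_nn^{1/2}$ for infinitely many $n$.*

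*Proof* Let $z$ be a common fixed point. For either choice of operator,
$$\|x_{k+1}-Tx_k\|^2\le\|x_k-z\|^2-\|x_{k+1}-z\|^2.$$
The left side is thus summable, and the upper bound follows from Lemma 2.7 as in Theorem 3.1.

For the lower bound, take a schedule with $L_s:=L_{s-1}+K_s/\tau_s$ and $\Pi_s:=\Pi_{s-1}+L_s$. In each pass, use the step $1$ for $i\in I_s$ and the step $0$ otherwise. Then (3.8) holds and $t_{s+1}\le C_sK_s^2$, with $C_s$ independent of $K_s$. Choose $K_s$ as in the proof of Theorem 3.4(ii), apply Lemma 3.5, and put $Q:=I-P$. The upper bound shows that $0$ is a weak cluster point. Since $E_W$ is infinite, there is no weak limit. □
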